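# Kernelized Multiplicative Weights, One Decision Point at a Time: Short Proofs of the Simulation Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

Farina, Lee, Luo and Kroer showed that Optimistic Multiplicative Weights Update (OMWU) on the vertices of a 0/1 polytope in $\mathbb R^d$ can be simulated with $d+1$ kernel evaluations per iteration, and in linear time per iteration in extensive-form games. We give self-contained proofs of both statements, for arbitrary losses, predictions and learning rates. The first is one identity evaluated at $d+1$ points, which condenses the original argument. The second follows from a two-case lemma: a last decision point can be deleted if its total weight is multiplied into its parent. This lemma replaces the partial kernels, their recursion over subtrees, and the amortization of the kernel evaluations.

## 1. Introduction

OMWU has strong regret and convergence guarantees in normal-form games. An extensive-form game (EFG) inherits them through its normal form, but that form can have exponentially many actions. Farina et al. (2022) removed this obstacle by proving the following.

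**(I)** On any polytope $\Omega\subseteq\mathbb R^d$ with 0/1 vertices, OMWU over the vertices can be simulated exactly with $d+1$ evaluations of a kernel per iteration. This is their main theorem.

**(II)** On the strategy polytope of a perfect-recall EFG, the kernel can be evaluated in linear time, and a whole iteration also takes linear time.

We prove (I) as Theorem 3.1 and (II) as Theorem 4.3. Neither proof invokes an outside result.

The two simplifications differ in kind. Our proof of (I) is shorter than the original: it needs no feature map, and it does not compute the normalizing constant from round to round. However, it rests on the same two elementary facts, so for (I) we claim a condensed proof and no new idea. For (II), whole steps disappear. The proofs in Table 1 introduce a quantity for each subtree, establish its recursion, and then argue separately that the iterate can be recovered from it. We compare the polytope only with the polytope that has one decision point fewer, and a single calculation gives both the kernel and the iterate.

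| Approach | Auxiliary objects | Steps from the weights to the iterate |
|---|---|---|
| Farina et al. (2022) | A partial kernel per subtree | Statement (I); sum and product rules; amortization of the $d+1$ evaluations |
| Bai et al. (2022) | A log-partition function per subtree | Iterate as a gradient; recursion for the function; computation of its gradient |
| Weight pushing (Rahmanian et al.) | A sum over multipaths per node | Recursion for these sums; correctness of the pushed weights; mean of the resulting sampler |
| **This paper** | **The polytope with one decision point fewer** | **One two-case lemma, iterated** |

*Table 1. Routes to linear-time iterations in EFGs.*

**Related work.** Farina et al. prove (I) in their Theorems 4.1–4.3. They credit the idea of zeroing a coordinate to Takimoto & Warmuth (2003), and we use the same device. Reading marginals off a multilinear polynomial is also standard in probabilistic inference (Darwiche, 2003).

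The recurrences that our EFG algorithm evaluates are known, and our contribution is their proof. They occur in weight pushing (Mohri, 2009; Takimoto & Warmuth, 2003; Rahmanian et al.) and in the equivalence between vertex MWU and mirror descent with dilated entropy (Bai et al., 2022, Appendix G). A recent preprint states them for OMWU over complete action assignments with a product prior (arXiv:2612.48891, Lemma 34). Linear time can also be deduced from a linear-size circuit for the kernel by the theorem of Baur & Strassen (1983), at the price of constructing the circuit and importing that theorem.

Closest to our method is the *scaled extension* of Farina et al. (2019). It builds the strategy polytope one decision point at a time, and it folds linear minimization over the new coordinates into the old ones. Lemma 4.1 is the sum–product analogue of that step, and an instance of variable elimination (Dechter, 1999). Farina & Sandholm (2020) prove integrality of vertices along such a construction, as we do in Section 4.1.

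## 2. Preliminaries

We write $\mathbf 1$ for the all-ones vector and $e_k$ for the $k$-th unit vector. Running times count real arithmetic operations and exponentials.

### 2.1. Multiplicative Weights on the Vertices of a Polytope

Let $\Omega\subseteq\mathbb R^d$ be a nonempty polytope with vertex set $V\subseteq\{0,1\}^d$. In round $t\ge1$ a learner receives a prediction $m^{(t)}\in\mathbb R^d$, plays $x^{(t)}\in\Omega$, and observes a loss $\ell^{(t)}\in\mathbb R^d$. Put $\ell^{(0)}=m^{(0)}=0$ and
$$w^{(t)}:=\ell^{(t-1)}-m^{(t-1)}+m^{(t)}.$$
Given learning rates $\eta^{(t)}>0$, *Vertex OMWU* starts from the uniform distribution $\lambda^{(0)}$ on $V$ and sets
$$\lambda^{(t)}[v]\ \propto\ \lambda^{(t-1)}[v]\,e^{-\eta^{(t)}\langle w^{(t)},v\rangle},\qquad x^{(t)}:=\sum_{v\in V}\lambda^{(t)}[v]\,v, \tag{1}$$
where $\lambda^{(t)}$ is normalized to sum to one. Taking $m^{(t)}=0$ gives MWU, and taking $m^{(t)}=\ell^{(t-1)}$ gives the usual optimistic version. Rewards are treated as negated losses.

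### 2.2. The 0/1-Polyhedral Kernel

For a real vector $y$ and a 0/1 vector $v$, write $y^v:=\prod_{k:\,v[k]=1}y[k]$. The kernel of $\Omega$ is
$$K_\Omega(b,y):=\sum_{v\in V}b^v\,y^v\qquad(b,y\in\mathbb R^d).$$

## 3. Kernelized Multiplicative Weights Update

Kernelized OMWU (KOMWU) applies the multiplicative update to the $d$ coordinates and never normalizes it.

> **Algorithm 1: KOMWU** (Farina et al., 2022)
>
> Set $b^{(0)}:=\mathbf 1$. In round $t$:
>
> 1. Set $b^{(t)}[k]:=b^{(t-1)}[k]\,e^{-\eta^{(t)}w^{(t)}[k]}$ for $k=1,\dots,d$.
> 2. Play the vector whose $k$-th coordinate is $1-K_\Omega(b^{(t)},\mathbf 1-e_k)\,/\,K_\Omega(b^{(t)},\mathbf 1)$.

The algorithm is correct because $K_\Omega(b^{(t)},\cdot)$ is, up to scale, the probability generating function of $\lambda^{(t)}$.

**Theorem 3.1 (Main theorem).** *For all losses, predictions and learning rates, Algorithm 1 plays exactly the iterates $x^{(t)}$ of Vertex OMWU. Each round uses $d+1$ kernel evaluations and $O(d)$ further operations.*

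*Proof.* Both $(b^{(0)})^v$ and $\lambda^{(0)}[v]$ are constant in $v$. Round $t$ multiplies both by $e^{-\eta^{(t)}\langle w^{(t)},v\rangle}$, apart from the normalization of $\lambda$. So $(b^{(t)})^v=\alpha\,\lambda^{(t)}[v]$ for some $\alpha>0$ independent of $v$, and
$$K_\Omega(b^{(t)},y)=\alpha\sum_{v\in V}\lambda^{(t)}[v]\,y^v. \tag{2}$$
At $y=\mathbf 1$ this equals $\alpha$. At $y=\mathbf 1-e_k$ we have $y^v=1-v[k]$, so it equals $\alpha\,(1-x^{(t)}[k])$. Step 2 therefore returns $x^{(t)}$ from these $d+1$ values. ∎

## 4. KOMWU in Extensive-Form Games

We now prove (II). We first describe how one decision point enlarges the vertex set, and then undo that enlargement on the weights.

### 4.1. Preliminaries on Extensive-Form Games

Fix a player with perfect recall. Number the player's decision points $1,\dots,n$ so that each comes after its ancestors. Decision point $j$ has a nonempty action set $A_j$, and each $a\in A_j$ gives a *sequence* $ja$. With $\varnothing$ denoting the empty sequence, let
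$$\Sigma_j:=\{\varnothing\}\cup\{ia: i\le j,\ a\in A_i\}.$$
The *parent sequence* $p_j$ is the player's last sequence before $j$, or $\varnothing$ if there is none. The only property of the game that we use is $p_j\in\Sigma_{j-1}$. Define
$$Q_j:=\Big\{x\in\mathbb R_{\ge0}^{\Sigma_j}:\ x[\varnothing]=1,\ \ \sum_{a\in A_i}x[ia]=x[p_i]\ \text{ for all } i\le j\Big\}.$$
The player's *sequence-form polytope* is $Q:=Q_n$. It lies in dimension $d=|\Sigma_n|$, which is at most linear in the size of the game tree.

The vertex set $V_j$ of $Q_j$ is given by
$$V_0=\{(1)\},\qquad V_j=\big\{(u,\ u[p_j]\,e_a):\ u\in V_{j-1},\ a\in A_j\big\}. \tag{3}$$
Indeed, $Q_j$ consists of the points $(x,\,x[p_j]\,q)$ with $x\in Q_{j-1}$ and $q$ a distribution on $A_j$. This expression is affine in each of $x$ and $q$ separately, so $Q_j=\operatorname{conv}V_j$ by induction. The points of $V_j$ are vertices of the unit cube, so each is a vertex of their convex hull.

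For $b\in\mathbb R^{\Sigma_j}$, call $b^v$ the *weight* of $v$. The total weight and, when $b$ is positive, the weighted mean are
$$Z_j(b):=\sum_{v\in V_j}b^v,\qquad \mu_j(b):=\frac1{Z_j(b)}\sum_{v\in V_j}b^v\,v.$$

### 4.2. Linear-Time Implementation

The next lemma removes the last decision point from both quantities at once.

**Lemma 4.1.** *Let $j\ge1$, $b\in\mathbb R^{\Sigma_j}$ and $z:=\sum_{a\in A_j}b[ja]$. Obtain $c\in\mathbb R^{\Sigma_{j-1}}$ from $b$ by dropping the entries $ja$ and multiplying the entry $p_j$ by $z$. Then $Z_j(b)=Z_{j-1}(c)$. If $b$ is positive, then so is $c$, and*
$$\mu_j(b)=\Big(x,\ \big(x[p_j]\,b[ja]/z\big)_{a\in A_j}\Big),\qquad\text{where } x:=\mu_{j-1}(c).$$

*Proof.* Fix $u\in V_{j-1}$ and list its extensions in (3), writing $b^u$ for the monomial in the coordinates $\Sigma_{j-1}$.

- If $u[p_j]=0$, the only extension is $(u,0)$. It has weight $b^u=c^u$.
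- If $u[p_j]=1$, the extensions are $(u,e_a)$ for $a\in A_j$. Their weights $b^u\,b[ja]$ add up to $b^uz=c^u$.

In both cases the extensions have total weight $c^u$, so $Z_j(b)=Z_{j-1}(c)$. For positive $b$ we have $z>0$, and the same list gives
$$\sum_{v\text{ extends }u}b^v\,v=c^u\,\Big(u,\ \big(u[p_j]\,b[ja]/z\big)_{a\in A_j}\Big).$$
Sum over $u$ and divide by $Z_j(b)=Z_{j-1}(c)$. ∎

Applying the lemma until no decision point remains gives two loops.

> **Algorithm 2: Total weight and weighted mean**
>
> Input: $b\in\mathbb R^{\Sigma_n}$. The algorithm works on a copy.
>
> 1. For $j=n,\dots,1$: set $z_j\leftarrow\sum_{a\in A_j}b[ja]$ and $b[p_j]\leftarrow z_j\,b[p_j]$. After the loop, output $b[\varnothing]$.
> 2. Set $x[\varnothing]\leftarrow1$. For $j=1,\dots,n$ and $a\in A_j$: set $x[ja]\leftarrow x[p_j]\,b[ja]/z_j$. After the loop, output $x$.

**Corollary 4.2.** *Step 1 outputs $Z_n(b)$ for every real input $b$. Step 2 outputs $\mu_n(b)$ for every positive input $b$. Both take $O(d)$ time.*

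*Proof.* Induct on $n$. For $n=0$ the outputs are $b[\varnothing]$ and $(1)$, as required. For $n\ge1$, the first iteration of Step 1 forms the vector $c$ of Lemma 4.1. What follows is the algorithm for $n-1$ decision points on input $c$, which leaves $z_n$ and the entries $b[na]$ untouched. The last iteration of Step 2 then appends the coordinates that the lemma prescribes. Decision point $j$ costs $O(|A_j|)$ operations. ∎

Statement (II) now follows.

**Theorem 4.3.** *For all $b,y\in\mathbb R^d$, the kernel $K_Q(b,y)$ can be evaluated in $O(d)$ time. Each iterate of Vertex OMWU on $Q$, together with all $d+1$ kernel values in Algorithm 1, can be computed in $O(d)$ time per round.*

*Proof.* The value $K_Q(b,y)$ is $Z_n$ at the coordinatewise product of $b$ and $y$, so Step 1 of Algorithm 2 computes it.

As shown in the proof of Theorem 3.1, $\lambda^{(t)}[v]$ is proportional to $(b^{(t)})^v$. Hence $x^{(t)}=\mu_n(b^{(t)})$. The positive vector $b^{(t)}$ is updated in $O(d)$ time, and one run of Algorithm 2 gives $x^{(t)}$ and $\alpha=K_Q(b^{(t)},\mathbf 1)$. By (2), the other $d$ kernel values are $\alpha\,(1-x^{(t)}[k])$. ∎

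### 4.3. The Number of Vertices

The regret bounds that Farina et al. transfer from the normal form involve $\log|V_n|$. Their estimate of this quantity also follows from Corollary 4.2. Assume $n\ge1$, and let $A:=\max_j|A_j|$ and $\|Q\|_1:=\max_{x\in Q}\|x\|_1$.

**Corollary 4.4.** $\log|V_n|\le\|Q\|_1\log A$.

*Proof.* Take $b[\varnothing]=1$ and $b[ja]=1/|A_j|$. Every $z_j$ in Algorithm 2 equals $1$, so the weights $b^v$ sum to $1$. Each weight is at least $A^{-\|Q\|_1}$. ∎

## 5. Conclusions

The simulation of Vertex OMWU needs two calculations. Identity (2) gives the reduction to $d+1$ kernel evaluations on every 0/1 polytope. In extensive-form games, Lemma 4.1 gives the linear-time kernel, the linear-time iteration and the bound on the number of vertices. It requires no derivatives and no decomposition of the strategy space into subtrees, only an ordering in which parents come first.

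## References

- Bai, Y., Jin, C., Mei, S., Song, Z., and Yu, T. Efficient Phi-regret minimization in extensive-form games via online mirror descent. *NeurIPS*, 2022. arXiv:2205.15294.
- Baur, W. and Strassen, V. The complexity of partial derivatives. *Theoretical Computer Science*, 22, 1983.
- Darwiche, A. A differential approach to inference in Bayesian networks. *Journal of the ACM*, 50, 2003.
- Dechter, R. Bucket elimination: A unifying framework for reasoning. *Artificial Intelligence*, 113, 1999.
- Farina, G., Lee, C.-W., Luo, H., and Kroer, C. Kernelized multiplicative weights for 0/1-polyhedral games: Bridging the gap between learning in extensive-form and normal-form games. *ICML*, 2022. arXiv:2202.00237.
- Farina, G., Ling, C. K., Fang, F., and Sandholm, T. Efficient regret minimization algorithm for extensive-form correlated equilibrium. *NeurIPS*, 2019. arXiv:1910.12450.
- Farina, G. and Sandholm, T. Polynomial-time computation of optimal correlated equilibria in two-player extensive-form games with public chance moves and beyond. *NeurIPS*, 2020. arXiv:2009.04336.
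- Mohri, M. Weighted automata algorithms. In *Handbook of Weighted Automata*. Springer, 2009.
- *Optimistic multiplicative weights in zero-sum games: Linear convergence and sharp optimism thresholds.* Preprint, arXiv:2612.48891.
- Rahmanian, H., Warmuth, M. K., and Vishwanathan, S. V. N. Online dynamic programming. arXiv:1706.00834.
- Takimoto, E. and Warmuth, M. K. Path kernels and multiplicative updates. *Journal of Machine Learning Research*, 4, 2003.
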